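# Dissipation in On-Policy Boltzmann Q-Learning and Low-Temperature Convergence in Generic Noisy Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent Boltzmann Q-learners that share a learning rate and update only the action they have played. In every finite irreducible stochastic game, this random algorithm obeys a Liouville relation with an explicit density, with no passage to continuous time. As a consequence, the total value of the non-greedy actions is unlikely to grow quickly at low temperature. We use this law to prove convergence in irreducible cooperative stochastic games with any number of agents, provided that the mean rewards are generic and the observed rewards are noisy. If the learning rate and the temperatures decrease along an explicit logarithmic schedule that does not depend on the game, the agents converge almost surely to a pure stationary Nash equilibrium. For small constant parameters in a specified regime, we bound the time needed to reach equilibrium.

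## I. Introduction

Q-learning [1] lets an agent find good decisions from its own experience, without a model of its environment. The simplest way to use it with several agents is to let each one run the algorithm and ignore the others [2]. The single-agent convergence proof then fails, because every agent faces an environment that changes as the others learn.

Dynamical systems offer one way around this difficulty. With Boltzmann exploration, the strategies are often modeled by replicator equations with an entropy term [3, 4]. These equations contract phase-space volume [3], and Kianercy and Galstyan [5] used this fact to deduce convergence in all two-player two-action games. Geng et al. [6] recently found a weighted volume law for deterministic learning dynamics in stochastic games. The replicator model, however, updates all actions at the same rate. As noted in [5], the *on-policy* algorithm, which updates only the action played, is a different process unless its steps are renormalized [7]. Its behavior can be qualitatively different [8].

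Convergence of the on-policy algorithm is a long-standing question even when the agents share their rewards. Claus and Boutilier [9] asserted it for repeated games without a proof. Arslan and Yüksel [10] raised the question for Boltzmann learners in stochastic teams. Existing theorems change the algorithm. They normalize the steps [7], freeze the policies during long phases [10, 11], or maintain a separate actor [12]. Others fix the behavior policies and allow an error that depends on the coupling between agents [13]. We know of no convergence theorem for the unmodified Boltzmann rule in these games.

Here we show that an argument based on dissipation applies to the unmodified rule. We first exhibit a measure that the random algorithm multiplies, at each step, by a factor between $1$ and $(1-\alpha)^{-N}$, where $\alpha$ is the learning rate and $N$ the number of agents. In every irreducible game, cooperative or not, this limits the growth of the sum of the non-greedy Q-values. For greedy play such a statement would be trivial. Under Boltzmann exploration, nearly tied actions are all updated often, at any temperature, and their values can rise together.

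We then prove convergence to a pure Nash equilibrium in generic irreducible cooperative games with noisy rewards. The result requires low temperatures and a common learning rate that is smaller still. The proof uses the dissipation law with independent temperatures for the agents, as in [5], and also for the states.

The paper is organized as follows. Section II describes the algorithm and proves the dissipation law. Section III proves convergence in cooperative games. Section IV gives examples, and Section V discusses the scope of the results. Routine estimates are collected in two appendices.

## II. Dynamics of On-Policy Q-Learning

### A. The learning rule

There are $N$ agents and a finite state set $S$. Agent $k$ has a finite set $A_k$ of at least two actions. Given a state $s$ and a joint action $a$, a reward vector $R\in[0,1]^N$ and a new state $s'\sim P(\cdot|s,a)$ are drawn independently, from laws that depend only on $(s,a)$. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. Repeated matrix games are the case $|S|=1$.

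We call a pair $b=(k,s)$ a *block*. It holds one entry $Q_{b,i}$ for each $i\in A_k$. The table $Q$ has $d$ entries in all. Put

$$V_b=\max_i Q_{b,i},\qquad W_b=\sum_i Q_{b,i}-V_b .$$

Thus $W_b$ is the total value of the non-greedy actions in block $b$. We write $V^k$ for the vector $(V_{(k,s)})_{s\in S}$.

In state $s$ the agents choose independently. Agent $k$ plays $i$ with probability

$$x_{b,i}=\frac{e^{Q_{b,i}/T_b}}{Z_b},\qquad Z_b=\sum_j e^{Q_{b,j}/T_b},\qquad b=(k,s),\tag{1}$$

where $T_b>0$ is a temperature. It then changes one entry, using a learning rate $\alpha\in(0,1)$:

$$Q_{b,a_k}\leftarrow(1-\alpha)Q_{b,a_k}+\alpha\big[R^k+\gamma V^k(s')\big].\tag{2}$$

Initial tables lie in $[0,H]^d$. This cube is invariant, and within it an update moves an entry by at most $\alpha H$.

A *pure policy* $\pi$ assigns a joint action $\pi(s)$ to each state. Throughout the paper we assume:

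**(I) Irreducibility.** The state chain is irreducible under every pure policy.

### B. On-policy learning is dissipative

Equations (1) and (2) define a Markov kernel $\mathcal K$ on $S\times\mathbb R^d$. Let $P_Q$ be the transition matrix of the state when actions are drawn from (1) with $Q$ held fixed. Let $\tau_s(Q)$ be the sum, over all spanning trees on $S$ directed towards $s$, of the product of the entries of $P_Q$ along the edges. For one state, $\tau_s=1$. The Markov chain tree theorem [14] states that

$$\sum_s\tau_s(Q)P_Q(s'|s)=\tau_{s'}(Q).\tag{3}$$

Such a tree has no edge leaving $s$, and exactly one edge leaving each other state. Hence $\tau_s$ does not depend on the entries at state $s$. It is also an average of its values under pure policies, so by (I) it lies between two positive constants.

Define

$$\rho(Q)=\prod_b Z_b\,e^{-\sum_iQ_{b,i}/T_b},\qquad \mu(s,dQ)=\tau_s(Q)\rho(Q)\,dQ .$$

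**Theorem 1.** *For every $\alpha\in(0,1)$ and all temperatures,*

$$\mu\le\mu\mathcal K\le(1-\alpha)^{-N}\mu .$$

*The second inequality is an equality when $\gamma=0$.*

*Proof.* Fix an outcome $(s,a,R,s')$ and let $\Phi$ be the map (2). It changes only the $N$ coordinates $z_k=Q_{(k,s),a_k}$. With all other coordinates fixed, it acts on each $z_k$ separately, as an increasing piecewise linear bijection of $\mathbb R$. The slopes lie in $[1-\alpha,1]$, and equal $1-\alpha$ if $\gamma=0$.

The weight

$$G(Q)=\tau_s(Q)\,\rho(Q)\prod_k x_{(k,s),a_k}(Q)$$

does not depend on $z_1,\dots,z_N$. Indeed, $\tau_s$ does not involve them, and multiplying $\rho$ by $x_{b,a_k}$ cancels both $Z_b$ and $e^{-z_k/T_b}$. For $f\ge0$, a change of variables therefore shows that $\int G(Q)f(s',\Phi Q)\,dQ$ lies between $1$ and $(1-\alpha)^{-N}$ times $\int G(Q)f(s',Q)\,dQ$. The upper value is attained if $\gamma=0$.

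Now average over $R$, multiply by $P(s'|s,a)$, and sum over $s,a,s'$. The first integral gives $\int\mathcal Kf\,d\mu$. By (3), the second gives $\int f\,d\mu$. ∎

For one agent facing independent rewards, the same update with logit choice was already known to admit an explicit formula for the long-run choice probabilities [15].

### C. The non-greedy values

The density $\rho$ is comparable to $e^{-\Psi}$, where $\Psi(Q)=\sum_bW_b/T_b$. This turns Theorem 1 into a bound on exponential moments, of the kind familiar from Jarzynski's equality [16].

**Theorem 2.** *Assume (I), and let $T_*=\min_bT_b\le1$. There is a constant $C$, depending only on the game, such that for every initial condition and every $n\ge1$,*

$$\mathbb E\exp\Big(\sum_b\frac{W_b(n)-W_b(0)}{T_b}\Big)\le C\Big(\frac n{T_*}\Big)^d(1-\alpha)^{-Nn}.\tag{4}$$

*Proof.* We have $\rho e^\Psi=\prod_bZ_be^{-V_b/T_b}$, and each factor lies between $1$ and the number of actions. So $\tau_s\rho e^\Psi$ lies between two positive constants that depend only on the game.

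Fix the initial state. Let $F(Q')$ be the left side of (4) for the initial table $Q'$, and let $B=Q(0)+[0,T_*/n]^d$. The cube $[0,H+1]^d$ contains $B$ and is invariant. Let $f$ equal $e^\Psi$ on this cube and zero elsewhere. Theorem 1 gives

$$\int_BF(Q')\,dQ'\le C\int\mathcal K^nf\,d\mu\le C(1-\alpha)^{-Nn}\int f\,d\mu\le C'(1-\alpha)^{-Nn}.$$

Feed the same $n$ outcomes to the tables $Q(0)$ and $Q'\in B$. The update (2) does not expand the maximum norm, so the tables stay within $T_*/n$ of each other. The likelihoods of the outcome sequence then differ by a factor of at most $e^{2N}$, and the values of $\Psi$ differ by at most $d$ at each time. Hence $F(Q')\ge e^{-2N-2d}F(Q(0))$ on $B$. Dividing by the volume of $B$ proves (4). ∎

For a common temperature $T\le1$ and $\alpha\le1/2$, Markov's inequality gives, with probability at least $1-e^{-u}$,

$$\sum_b\big[W_b(n)-W_b(0)\big]\le T\big[2N\alpha n+d\ln(n/T)+\ln C+u\big].\tag{5}$$

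## III. Analysis of Cooperative Games

### A. The convergence theorem

We add three assumptions to (I).

**(C) Common interest.** All agents have the same mean reward $r(s,a)$.

For $v\in\mathbb R^S$, put

$$\phi_s(a,v)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s').$$

The value $v^\pi$ of a pure policy solves $v^\pi(s)=\phi_s(\pi(s),v^\pi)$. Its table is

$$Q^\pi_{(k,s),i}=\phi_s\big((i,\pi_{-k}(s)),v^\pi\big).$$

By the Bellman optimality equation, $\pi$ is a Nash equilibrium (NE) from every initial state exactly when $Q^\pi_{(k,s),i}\le v^\pi(s)$ for all $k,s,i$.

**(G) Genericity.** For every pure policy, $Q^\pi_{(k,s),i}\ne v^\pi(s)$ whenever $i\ne\pi_k(s)$.

Let $g>0$ be the smallest absolute value of these differences. Assumption (G) excludes finitely many hyperplanes of mean rewards, because the reward of a deviation does not enter $v^\pi$.

**(N) Noise.** There is $\nu>0$ such that, for every $(s,a)$, each of the events $\{R^k\ge r(s,a)+\nu\text{ for all }k\}$ and $\{R^k\le r(s,a)-\nu\text{ for all }k\}$ has probability at least $\nu$.

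This holds for a shared reward that is never deterministic, however small its variance. It also holds for independent nondegenerate noises.

Fix $p>1$ and $\theta_1,\dots,\theta_N>0$. Agent $k$ uses the temperature $T_k$ in all states, where

$$T_k=\theta_kT,\qquad\alpha=T^p.\tag{6}$$

Put $\kappa=\min\{1/6,(p-1)/3\}$. Distances between tables are in the maximum norm.

**Theorem 3.** *Assume (I), (C), (G), (N) and (6).*

*(a) For every $\delta>0$ there are $C,c,T_0>0$ with the following property. If $T<T_0$ is constant and $t\ge\exp(CT^{\kappa-p})$, then from every initial condition, with probability at least $1-e^{-c/\alpha}$, the table $Q(t)$ is within $\delta$ of $Q^\pi$ for some pure NE $\pi$.*

*(b) Let time start at $t=16$, and let the parameters in (6) vary as*

$$\alpha_t=\frac1{\ln t\,\ln\ln t},\qquad T_t=\alpha_t^{1/p}.$$

*Then from every initial condition there is almost surely a pure NE $\pi$ such that $Q(t)\to Q^\pi$. The agents' strategies converge to $\pi$.*

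Put $\varepsilon=T^\kappa$ and $\ell=\ln(1/T)$. We will show that from any table an equilibrium is reached with probability at least $e^{-C\varepsilon/\alpha}$, while over the same period it is left with probability at most $e^{-c/\alpha}$. Comparing entry and exit probabilities in this way is the classical method for small random perturbations and annealing [17, 18]. The new part is the bound on entry.

Below, $T$ is sufficiently small. The constants $c,C$, and those in $O(\cdot)$, depend on the game, $p$ and the $\theta_k$. The choice of $\kappa$ ensures that

$$\alpha\ell^2\ll T\ll\varepsilon,\qquad \varepsilon^2/\alpha\gg1/T,\qquad T\ell^{11}\ll\varepsilon^5,\tag{7}$$

in each case by a power of $T$. We use three elementary facts, proved in Appendix A.

**(F1)** However actions are chosen from the past, any $|S|$ consecutive steps visit a given state with conditional probability at least $c$. For some $c_0>0$, any $n$ consecutive steps visit every state at least $c_0n$ times, except with probability $Ce^{-cn}$.

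**(F2)** Let $\zeta_j$ be martingale differences bounded by $H$. Define their *filter* by $\xi_0=0$ and $\xi_j=(1-\alpha)\xi_{j-1}+\alpha\zeta_j$. Then $\Pr(|\xi_j|>\beta)\le2e^{-c\beta^2/\alpha}$ for every $j$.

**(F3)** Let $e\ge0$. Suppose the coordinates of a vector $D$ are updated one at a time, the new value of $D_j$ being at most $(1-\alpha)D_j+\alpha(\gamma\max D+e)$. Then $(\max D-He)^+$ never increases. It shrinks by a fixed factor less than one whenever every coordinate has been updated $c/\alpha$ times.

### B. Freezing the non-greedy values

Theorem 2 constrains only the sum of the $W_b/T_b$. One block can still gain at the expense of another, as Section IV illustrates. To control each block, we use the fact that the theorem holds for all temperatures.

At a visit to $s$, let $\zeta=R^k+\gamma V^k(s')-\phi_s(a,V^k)$. Let $\xi_b$ be the filter of these terms along the visits to $s$. Call an interval of at least $\ell^2/\alpha$ steps *quiet* if the following hold throughout it:

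1. Each $W_b$ varies by $O(\varepsilon)$.
2. Every action played has a value within $\varepsilon$ of the largest in its block.
3. Every run of $\lceil1/\alpha\rceil$ steps visits each state at least $c_0/\alpha$ times.
4. $|\xi_b|\le\varepsilon$ for every $b$.

**Lemma 1.** *From any initial condition, the first $1/(\alpha T)$ steps contain a quiet interval with probability at least $e^{-C\varepsilon/\alpha}$.*

*Proof.* We compare the algorithm with an auxiliary process whose temperatures are slightly modulated. It runs for $J$ epochs of $m$ steps, with modulation size $\eta$, where

$$J=\lceil1/T\rceil,\qquad m=\Big\lceil\frac{\varepsilon^2}{\ell^3\alpha}\Big\rceil,\qquad\eta=\frac{T\ell^7}{\varepsilon^3}.$$

Note that $Jm\le1/(\alpha T)$ and $\eta\to0$.

Let $\Delta_j$ be the increment of the vector $(W_{(k,s)}/\theta_k)_{k,s}$ during epoch $j$. Its Euclidean norm is at most $C\varepsilon^2/\ell^3$. Set $y_1=0$. If $|y_j+\Delta_j|<\varepsilon$, set $y_{j+1}=y_j+\Delta_j$. Otherwise set $y_{j+1}=0$ and count a *reset*. During epoch $j$, block $b=(k,s)$ uses the temperature $T_k/(1+\eta y_{j,b}/\varepsilon)$.

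Apply Theorem 2 conditionally on the start of the epoch, and use Jensen's inequality. This gives

$$\mathbb E\Big[\sum_b\Delta_{j,b}+\frac\eta\varepsilon\,y_j\cdot\Delta_j\Big]\le CT\ell .$$

Sum over $j$. The first term telescopes to a bounded quantity. If $L$ is the number of resets, then

$$2\sum_jy_j\cdot\Delta_j=\sum_j\big(|y_j+\Delta_j|^2-|y_j|^2-|\Delta_j|^2\big)\ge\varepsilon^2L-CJ\varepsilon^4\ell^{-6}.$$

It follows that

$$\mathbb EL\le\frac{C\ell}{\eta\varepsilon}+\frac{CJ\varepsilon^2}{\ell^6}\le\frac{C'\varepsilon^2}{T\ell^6}.$$

Group the epochs into disjoint intervals of $\lceil\ell^5/\varepsilon^2\rceil$ epochs. Each has at least $\ell^2/\alpha$ steps, and there are at least $c\varepsilon^2/(T\ell^5)$ of them. With probability $1-O(1/\ell)$, one of them contains no reset and so has property 1. Properties 2, 3 and 4 hold during the whole run with probability tending to one, by (1), (F1), (F2) and a union bound. Thus the auxiliary process has a quiet interval with probability at least $1/2$.

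It remains to compare the two processes. Put $h_i=(V_b-Q_{b,i})/T_k$. Under the distribution proportional to $e^{-\beta h_i}$, with $\beta\ge1/2$, the variance of $h$ is at most $\sum_ih_i^2e^{-\beta h_i}\le C$. Changing $\beta$ from $1$ by at most $\eta$ therefore costs relative entropy $O(\eta^2)$. The relative entropy of the auxiliary path law with respect to the true one is then

$$\mathcal D\le C\eta^2Jm\le CT\ell^{11}\varepsilon^{-4}/\alpha\le\varepsilon/\alpha .$$

By the data processing inequality, an event of auxiliary probability at least $1/2$ has true probability at least $e^{-2\mathcal D}/4$. ∎

### C. Agreement on a policy

Call a table *ready*, with vector $v\in\mathbb R^S$ and pure policy $\sigma$, if for every $b=(k,s)$,

$$|V_b-v(s)|\le K\varepsilon,\qquad Q_{b,\sigma_k(s)}\ge v(s)-K\varepsilon,\qquad\phi_s(\sigma(s),v)\ge v(s)-K\varepsilon .\tag{8}$$

Here $K\ge2$ is a constant large enough for the next lemma. In a ready table the agents nearly agree on the values of the states, and some nearly greedy policy can nearly sustain those values.

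**Lemma 2.** *The table at the end of a quiet interval is ready.*

*Proof.* The argument is deterministic and has three parts.

*Common values.* Let $W_b^0$ be the value of $W_b$ at the start of the interval, and put $Y_b=V_b+W_b-W_b^0-\xi_b$. Then $Y_b=V_b+O(\varepsilon)$. Since $V_b+W_b$ is the sum of the entries of the block, a visit to $s$ with joint action $a$ changes $Y_b$ by $\alpha[\phi_s(a,V^k)-Q_{b,a_k}+\xi_b]$. Therefore

$$Y_b\leftarrow(1-\alpha)Y_b+\alpha\big[\phi_s(a,Y^k)+O(\varepsilon)\big].\tag{9}$$

We call the bracket the *input*. By (C), fact (F3) applies to $Y^k-Y^l$ with $e=O(\varepsilon)$. So these differences are $O(\varepsilon)$ throughout the second half of the interval. We restrict attention to that half and write $Y_s=Y_{(1,s)}$. Then $V_{(k,s)}=Y_s+O(\varepsilon)$ for all $k$.

*Second-largest entries.* Let $f_b$ be the minimum over time of the second-largest entry of block $b$. An entry is updated only when it is at least $V_b-\varepsilon\ge f_b-\varepsilon$. Hence every entry that is ever updated stays at least $f_b-2\varepsilon$ throughout, and all other entries are constant.

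Consider the sum of $(Q_{b,i}-f_b+2\varepsilon)^+$ over all entries except a largest one. By the preceding paragraph, it differs from $W_b$ by a constant. It is $O(\varepsilon)$ when the minimum $f_b$ is attained, so it is $O(\varepsilon)$ always. Thus the second-largest entry is always $f_b+O(\varepsilon)$.

Put $F_s=\max_kf_{(k,s)}$, so that $Y_s\ge F_s-O(\varepsilon)$ always. Call $s$ *high* when $Y_s>F_s+C_1\varepsilon$, and *low* otherwise. Choose $C_1$ so that, in a high state, every agent's largest entry exceeds its others by more than $2\varepsilon$. We need two observations.

(i) During a high period the greedy joint action at $s$ is constant and is the one played. The same action is played at the step that starts the period, since an entry moves by at most $\alpha H\le\varepsilon$.

(ii) If $s$ is low at time $t$, every action ever played at $s$ has value at least $Y_s(t)-O(\varepsilon)$ at time $t$. To see this, suppose first that the largest entry of block $b$ always leads by more than $2\varepsilon$. Then only that action is played. Otherwise $V_b\le f_b+O(\varepsilon)$ at some time, so $f_b\ge F_s-O(\varepsilon)$. Every played entry is at least $f_b-2\varepsilon$, which proves (ii).

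*The values stop decreasing.* Choose $\lambda\in(0,1)$ with $\gamma'=\gamma+\lambda/(1-\lambda)<1$. Cut the half interval at times $t_0<\dots<t_M$, with $M\ge c\ell^2$, so that in each piece the number $n$ of visits to any state satisfies $(1-\alpha)^n\le\lambda$. Put

$$\omega_j=\max\{Y_s(t)-Y_s(t'):\ s\in S,\ t_j\le t\le t'\le t_M\}.$$

Fix $s$ and $t\ge t_{j+1}$. We claim that some input to $Y_s$ during $[t_j,t)$ is at least $Y_s(t)-\lambda\omega_j/(1-\lambda)$. Moreover, if $s$ is high at $t$, this input can be taken to come from the joint action that is greedy at $t$.

Suppose that $s$ is high at $t$ and was low at some time in $[t_j,t)$. Then $Y_s(t)$ is a convex combination of its smaller value at the last low time and the inputs since then. One of these inputs is at least $Y_s(t)$, and (i) identifies its action. In all other cases, $Y_s(t)$ is a convex combination of the inputs and of $Y_s(t_j)\le Y_s(t)+\omega_j$, the latter with weight at most $\lambda$. Together with (i), this proves the claim.

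Let $a$ be the joint action of that input. No coordinate of $Y$ subsequently falls by more than $\omega_j$, so

$$\phi_s(a,Y(t'))\ge Y_s(t)-\gamma'\omega_j-O(\varepsilon)\qquad\text{for all }t'\ge t.\tag{10}$$

If $s$ is high at $t$, then (9), (10) and (i) keep $Y_s$ above $Y_s(t)-\gamma'\omega_j-O(\varepsilon)$ up to and including the next low time. From any low time onward, $Y_s$ can fall by only $O(\varepsilon)$. Hence $\omega_{j+1}\le\gamma'\omega_j+O(\varepsilon)$, and so $\omega_{M-1}=O(\varepsilon)$.

Take $j=M-1$ and $t=t'=t_M$ in (10), and set $\sigma(s)=a$ and $v=Y(t_M)$. Together with (i) and (ii), this gives (8). ∎

### D. Opening a gap

Call a table *separated for $\pi$* if there is $u\in\mathbb R^S$ such that, for all $b=(k,s)$ and all $i\ne\pi_k(s)$,

$$\phi_s(\pi(s),u)\ge u(s),\qquad Q_{b,\pi_k(s)}\ge u(s),\qquad Q_{b,i}\le u(s)-3\varepsilon .\tag{11}$$

Iterating the first inequality gives $u\le v^\pi$. The next lemma is the only place where (N) is used.

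**Lemma 3.** *Suppose the table is ready with $v$ and $\sigma$. With probability at least $e^{-C\varepsilon/\alpha}$, after $O(\varepsilon/\alpha)$ steps it is separated for a pure policy $\pi$ such that, in each state, either $\pi(s)=\sigma(s)$ or $\phi_s(\pi(s),v)\ge v(s)+\nu/2$.*

*Proof.* Let $n_1=\lceil K_1\varepsilon/\alpha\rceil$ and $n_2=\lceil K_2\varepsilon/\alpha\rceil$, where first $K_1$ and then $K_2$ will be chosen large. We control the process for $n_2$ steps by imposing the actions and conditioning the rewards on one of the events in (N). The transitions are not controlled. Each state goes through two phases.

*Lowering.* At a visit to $s$, take a greedy joint action $a$. If $\phi_s(a,v)\ge v(s)+\nu/2$, set $\pi(s)=a$ and pass at once to the second phase. Otherwise play $a$ with low rewards. After $n_1$ such plays, set $\pi(s)=\sigma(s)$ and pass to the second phase.

*Raising.* Play $\pi(s)$ with high rewards at every remaining visit.

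All entries move by $O(\varepsilon)$ in total. By (8), the mean increment of the played entry is therefore at most $-\alpha\nu/3$ during lowering, and at least $\alpha\nu/3$ during raising. Azuma's inequality and (F1) show that the following hold with probability tending to one:

- Every state is visited at least $c_0n_2$ times.
- Over any $j$ consecutive lowering visits, the sum of the entries of a block falls by at least $\alpha(\nu j/4-\ell^2)$.
- Over any $j$ consecutive raising visits, it rises by at least $\alpha(\nu j/4-\ell^2)$.

Indeed, each run of visits violates its bound with probability at most $2e^{-c\ell^2}$, and the number of runs is polynomial in $1/T$. We work on this event.

Greedy play never increases the second-largest entry of a block. So if lowering stops early at $s$, all entries other than those of $\pi(s)$ are at most $v(s)+K\varepsilon$.

Suppose instead that all $n_1$ lowering plays occur. Let $m_b$ be the minimum of $V_b$ during this phase. No entry falls below the smaller of its initial value and $m_b-\alpha H$. Some entry falls by at least $cK_1\varepsilon$. For large $K_1$, therefore, $m_b\le v(s)-(HK+4)\varepsilon$.

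After the last time at which $V_b=m_b$, a single entry is updated, so $V_b$ ends the phase at most $m_b+\alpha\ell^2$. Consequently all entries are at most $v(s)-(HK+3)\varepsilon$. The entry of $\sigma_k(s)$ is at least $m_b-\alpha H$, so it is within $O(\alpha\ell^2)$ of the largest.

In both cases, the played entry remains within $O(\alpha\ell^2)$ of the largest during raising. For large $K_2$, it ends above $v(s)+(K+3)\varepsilon$.

Set $u(s)=v(s)+(K+3)\varepsilon$ where lowering stopped early, and $u(s)=v(s)-HK\varepsilon$ elsewhere. The last two inequalities of (11) hold. Also,

$$\phi_s(\pi(s),u)\ge\phi_s(\pi(s),v)-\gamma HK\varepsilon\ge u(s).$$

The last step uses the margin $\nu/2$ where lowering stopped early. Elsewhere it uses (8) and $1+\gamma H=H$.

Finally, every imposed action has a value within $O(\alpha\ell^2)=o(T)$ of the largest. It thus has probability at least $c$ under (1), and each reward event has probability at least $\nu$. The true process produces the required table with probability at least $\tfrac12(c^N\nu)^{n_2}$. ∎

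### E. Policy improvement and stability

Let $n_*=\lceil e^{C_*/T}\rceil$, with $C_*$ a large constant.

**Lemma 4.** *(a) Suppose the table is separated for $\pi$. The following happens within $n_*$ steps with probability at least $1/2$. If $\pi$ is a NE, the table comes within $\varepsilon$ of $Q^\pi$. Otherwise it becomes ready with $v=v^\pi$ and a policy $\sigma$ satisfying $\phi_s(\sigma(s),v^\pi)\ge v^\pi(s)$ for all $s$, strictly for one $s$.*

*(b) Fix $0<\delta<g/4$ and an integer $B\ge1$, and let $\pi$ be a NE. Suppose the table starts within $\delta$ of $Q^\pi$. With probability at least $1-e^{-c/\alpha}$, where $c$ depends on $\delta$, it stays within $3\delta/2$ of $Q^\pi$ during $[0,Bn_*]$ and within $\delta/2$ during $[n_*,Bn_*]$.*

*Proof.* Let $t^\dagger$ be the first time at which, in some block, the entry of $\pi$ fails to exceed all the others by at least $\varepsilon$. Before $t^\dagger$, a deviation from $\pi$ has probability at most $de^{-c\varepsilon/T}$ per step. Take $\beta=\varepsilon/(4H)$ in (a) and $\beta=\delta/(10H)$ in (b).

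For each entry, center the bracket in (2) by its mean given the past and the agent's own action. Filter these terms along the updates of that entry. By (F2) and (7), all the filters stay within $\beta$ of zero for $n_*$ steps, except with probability $e^{-c\beta^2/\alpha}$. Subtract the filters from $Q$ to obtain $\tilde Q$, and put $\tilde V^k(s)=\tilde Q_{(k,s),\pi_k(s)}$. Every update before $\min\{t^\dagger,n_*\}$ then has the form

$$\tilde Q_{b,i}\leftarrow(1-\alpha)\tilde Q_{b,i}+\alpha\big[\phi_s((i,\pi_{-k}(s)),\tilde V^k)+e\big],\qquad|e|\le2\beta .\tag{12}$$

By (F1), any $|S|$ steps update a given entry with conditional probability at least $e^{-C/T}$. For large $C_*$, the $n_*$ steps therefore contain $\lceil\ell^2\rceil$ successive periods in each of which every entry is updated at least $1/\alpha$ times. The exceptional probability is at most $e^{-1/\alpha}$.

Apply (F3) to $\pm(\tilde Q-Q^\pi)$, one agent at a time. It shows that $(\|\tilde Q-Q^\pi\|-2H\beta)^+$ does not increase up to $\min\{t^\dagger,n_*\}$, and that

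$$t^\dagger>n_*\quad\Longrightarrow\quad\|Q(n_*)-Q^\pi\|\le4H\beta .\tag{13}$$

For (b), the distance from $Q$ to $Q^\pi$ is at most $\delta+\beta$ up to $\min\{t^\dagger,n_*\}$. Since $g-2(\delta+\beta)>\varepsilon$, we have $t^\dagger>n_*$, and (13) applies. Repeat the argument on each later period of $n_*$ steps. The distance starts at most $4H\beta$, stays at most $5H\beta=\delta/2$, and ends at most $4H\beta$. This proves (b).

For (a), apply (F3) to $u-\tilde V^k$, using (11) and (12). The entries of $\pi$ remain at least $u(s)-\varepsilon$ up to $\min\{t^\dagger,n_*\}$. Put $n_0=\lceil\ell^2/\alpha\rceil$. With probability tending to one, nobody deviates before $\min\{t^\dagger,n_0\}$. The other entries are then unchanged, so $t^\dagger>n_0$.

Next apply (F1) and (F3) to $\pm(\tilde V^k-v^\pi)$. With probability tending to one, the entries of $\pi$ are within $4H\beta=\varepsilon$ of $v^\pi$ from time $n_0$ up to $\min\{t^\dagger,n_*\}$.

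Consider an entry with $Q^\pi_{b,i}<v^\pi(s)$. At time $n_0$ it is at most $v^\pi(s)-3\varepsilon$, and its later inputs in (12) are at most $v^\pi(s)-g+O(\varepsilon)$. It stays at most $v^\pi(s)-3\varepsilon+\beta$, so it cannot trigger $t^\dagger$.

If $\pi$ is a NE, all other entries are of this kind by (G), and (13) finishes the proof. If it is not, then $t^\dagger\le n_*$, because $\pi$ is not greedy in any table within $\varepsilon$ of $Q^\pi$. At time $t^\dagger$ the policy $\pi$ is still greedy, and an entry with $Q^\pi_{b,i}>v^\pi(s)$ is within $\varepsilon$ of the largest in its block. Switching $\pi$ to this one action gives the required $\sigma$. ∎

### F. Proof of Theorem 3

From any initial condition, Lemmas 1–3 produce a table separated for some pure policy $\pi$. If $\pi$ is not a NE, Lemmas 4(a) and 3 produce a table separated for a policy $\pi'$ with

$$\phi_s(\pi'(s),v^\pi)\ge v^\pi(s)\quad\text{for all }s,$$

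and with strict inequality somewhere. Iteration gives $v^{\pi'}\ge v^\pi$ and $v^{\pi'}\ne v^\pi$. No policy can therefore occur twice, and a bounded number of repetitions leads to a NE.

Combining this with Lemma 4(b), we obtain a number $n=Bn_*$, with $B$ constant, that has two properties for each fixed $\delta<g/4$ and all small $T$.

**(Entry)** From any initial condition, $Q(n)$ is within $\delta/2$ of the table of some pure NE with probability at least $e^{-C\varepsilon/\alpha}$.

**(Exit)** From within $\delta$ of such a table, the process stays within $3\delta/2$ of it for $n$ steps and ends within $\delta/2$, except with probability $e^{-c/\alpha}$.

To prove (a), consider the $\lceil e^{2C\varepsilon/\alpha}\rceil$ consecutive periods of length $n$ that end at $t$. By (7), they fit once $t\ge e^{3C\varepsilon/\alpha}$. Entry fails in all of them with probability at most $\exp(-e^{C\varepsilon/\alpha})$. After the first success, the probability of any exit is at most $\lceil e^{2C\varepsilon/\alpha}\rceil e^{-c/\alpha}$. The sum is at most $e^{-c/(2\alpha)}$ for small $T$. Since $\varepsilon/\alpha=T^{\kappa-p}$, this proves (a).

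Part (b) follows from the same two properties and the Borel–Cantelli lemmas, as shown in Appendix B. ∎

## IV. Examples

Our first example is Matching Pennies, with payoffs $0$ and $1$, $\gamma=0$, a common temperature $T$, and $\alpha=T^p$. At the rest point all four Q-values equal $1/2$. Start from $Q=0$. In the model of [5], both strategies remain uniform, and the values come within $1/4$ of the rest point in $O(1/\alpha)$ steps.

For the on-policy algorithm, coming this close requires $\sum_bW_b$ to increase by $1/2$. By (4), the probability of this at step $n$ is at most $C(n/T)^4e^{4\alpha n-1/(2T)}$. Summing over $n$ shows that, with probability tending to one as $T\to0$, it does not happen in the first $1/(16\alpha T)$ steps. The algorithm is thus slower than the model by a factor of order at least $1/T$.

The same game illustrates why Lemma 1 modulates the temperatures. The mean on-policy dynamics is $\dot Q_i=x_i(r_i-Q_i)$, where $r_i$ is the expected payoff of action $i$. It has solutions on which both entries of agent $k$ equal a number $q_k\in(0,1)$, with $\dot q_k=(1/2-q_k)/2$. Let $z_k$ be the difference of agent $k$'s entries divided by $T$. To leading order in $T$, the linearized equations are

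$$T\dot z_1=\tfrac12(\tfrac12-q_1)z_1+\tfrac14z_2,\qquad T\dot z_2=-\tfrac14z_1+\tfrac12(\tfrac12-q_2)z_2 .$$

The determinant is positive, and the trace is negative when $q_1+q_2>1$. So the tied values of one agent can rise stably while those of the other fall faster. This stability condition is exactly the condition that $\sum_bW_b=q_1+q_2$ decreases.

Finally, consider a cooperative coordination game with $\gamma=0$ and equal temperatures. The shared reward has mean $0.9$ if both agents choose the first action, $0.8$ if both choose the second, and $0.6$ otherwise. A symmetric noise of $\pm0.1$ is added. All the assumptions of Theorem 3 hold.

Give the value $1$ to a mismatched pair of actions and the value $0$ to the other two. The two large values never fall below $1/2$. Until a new action is tried, the probability of trying one is thus at most $2e^{-1/(2T)}$ per step. Hence the exponent $p-\kappa$ in Theorem 3(a) cannot be replaced by a number below $1$, and it approaches $1$ as $p\downarrow1$.

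The limit need not be optimal. A process started near the inferior equilibrium, late enough in the schedule, stays near it with probability close to one, by the summable exit bounds of Appendix B.

## V. Discussion

We have shown that the dissipation used in [5] has a counterpart in the on-policy algorithm itself. Theorems 1 and 2 hold for every learning rate and number of agents, and require no relation between the agents' rewards. Volume contraction alone does not exclude cycles in more than two dimensions. Our argument uses in addition the form of the density, which is governed by the non-greedy values, and the freedom to choose a temperature for each block. In irreducible cooperative games with generic mean rewards and reward noise, this yields convergence to equilibrium in the regime (6).

The convergence theorem has limits. The agents must share a learning rate, and deterministic rewards are not covered. The schedule is not square-summable, so the assertion of [9] is not settled here for the step sizes considered there. The proof also waits for unlikely fluctuations. Its time bound has nearly the right exponent in the worst case when $p$ is close to one, but it does not describe the speed of typical runs.

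## Appendix A: Elementary estimates

*Proof of (F1).* Fix $s$ and put $S_0=\{s\}$. Let $S_{j+1}$ consist of $S_j$ and all states from which every joint action leads to $S_j$ with positive probability. If these sets stopped growing before reaching $S$, some pure policy would never leave their complement, contrary to (I). Hence, from any state and under any choice of actions, $s$ is reached within $|S|-1$ transitions with probability bounded below. The second assertion follows by comparison with a binomial variable.

*Proof of (F2).* We have $\xi_j=\sum_{i\le j}\alpha(1-\alpha)^{j-i}\zeta_i$, and the squares of the coefficients sum to at most $\alpha$. Azuma's inequality gives the bound. In our applications the terms are indexed by visits to a state or by updates of an entry. Whether a step is counted is known before its noise is drawn, so the terms remain martingale differences.

*Proof of (F3).* Let $M=(\max D-He)^+$ at the start of a period. Since $\gamma He+e=He$, an update replaces $D_j-He$ by at most $(1-\alpha)(D_j-He)+\alpha\gamma M$, as long as no coordinate exceeds $He+M$. By induction none does. After $n$ updates of coordinate $j$, we have $D_j-He\le[\gamma+(1-\gamma)(1-\alpha)^n]M$.

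## Appendix B: Slowly varying parameters

Here we prove Theorem 3(b). Fix $0<\delta<g/4$. From a large time onward, divide time into consecutive periods, where the period starting at $t$ has the length $n$ that Section III F assigns to $T_t$. Since $p>1$, we have $1/T_t=o(\ln t)$, so $n=t^{o(1)}$. During the period, both $\alpha$ and $1/T$ vary by at most $t^{-1+o(1)}$.

Compare the process with one whose parameters are frozen at time $t$. For the same sequence of outcomes, the two tables differ by at most $t^{-1+o(1)}$ throughout the period, and the ratio of the likelihoods tends uniformly to one. For large $t$, the entry and exit properties therefore give the following statements, conditionally on the past.

- The period ends within $\delta$ of the table of a pure NE with probability at least $\tfrac12\exp(-CT_t^\kappa/\alpha_t)=t^{-o(1)}$.
- If it starts within $\delta$ of such a table, it stays within $2\delta$ of that table and ends within $\delta$, except with probability $2e^{-c/\alpha_t}=2t^{-c\ln\ln t}$.

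The first bounds have a divergent sum over the periods. By the conditional Borel–Cantelli lemma, infinitely many periods end within $\delta$ of an equilibrium table. The second bounds have a convergent sum, so only finitely many exceptions occur. Almost surely, then, the process eventually stays within $2\delta$ of a single equilibrium table.

Apply this to a sequence of $\delta$ tending to zero. There are finitely many equilibrium tables, so $Q(t)$ converges to one of them, say $Q^\pi$. By (G), $\pi$ is the unique greedy policy of $Q^\pi$. Since $T_t\to0$, the strategies (1) converge to $\pi$. ∎
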